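# Tight Cryptographic Lower Bounds for Learning Biased Gaussian Halfspaces with a Noise Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples an efficient algorithm needs to find a biased Gaussian halfspace when the label noise does not decay to zero. The rare-tail mean of Mazumdar, Mukherjee and Vardhan finds the direction from $\widetilde O(d/\lambda^2)$ samples, where $\lambda$ measures the covariance between label and margin. We prove that this is optimal for every margin-monotone noise profile bounded below by a constant. Assuming near-exponential hardness of circular LWE, no polynomial-time algorithm achieves even constant correlation with the target from $d^{1-\delta}/\lambda^2$ samples.

For random classification noise (RCN) of any fixed rate, the efficient sample complexity in the critical regime is therefore $d^{1\pm o(1)}/\varepsilon^2$, against an information-theoretic rate of $\widetilde\Theta(d/\varepsilon)$. This closes the $\sqrt d$ gap left by Diakonikolas et al. (2023), by the kind of reduction they asked for. Assuming only that noisy sparse parities are hard, we also show that every polynomial-time learner misses the information-theoretic rate by a polynomial factor. As an application, shuffling the two stages of a curriculum squares the per-dimension cost of a warm start, and no efficient filter undoes this.

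## 1 Introduction

Gaussian halfspaces with random classification noise are among the simplest learning problems in which efficient algorithms seem to need extra data. Suppose the smaller side of the halfspace has mass $p$, and the target excess risk is $\varepsilon=\Theta(p)$. Then $\widetilde O(d/\varepsilon)$ samples suffice information-theoretically, but the best efficient learner uses $\widetilde O(d/\varepsilon^2)$. Diakonikolas et al. [DDK+23] gave this learner, together with a statistical-query (SQ) lower bound of roughly $\sqrt d/\varepsilon^2$. They asked whether the $\sqrt d$ gap can be closed, and whether matching hardness follows from a cryptographic assumption.

Mazumdar, Mukherjee and Vardhan [MMV26] traced the difficulty to the shape of the noise. In their model, a label at distance $u$ from the boundary is flipped with probability $g(u)$, where $g$ is nonincreasing. They average the examples that carry the minority label. If that label has probability $p_-$ and conditional mean $\mu_-$, this *rare-tail mean* finds the direction from $\widetilde O(dp_-/\lambda^2)$ samples, where $\lambda=p_-\|\mu_-\|_2$.

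When $g$ decays to zero regularly, this is $\widetilde O(d/p)$. When $g$ has a positive floor, $p_-$ is a constant and the cost is $\widetilde O(d/\lambda^2)$. A floor appears whenever a fixed fraction of the labels comes from annotators who answer at random.

*We ask whether, once the noise has a floor, any efficient algorithm can do better than taking this one average.*

We show that none can, up to a factor $d^{o(1)}$. The usual route to such a result is to prove that the sample is pseudorandom. That route stops at $\sqrt d/\lambda^2$ samples, because beyond this point the norm of the average already distinguishes the sample from noise. The missing factor $\sqrt d$ lies where the signal is easy to detect and hard to locate. We reach this range by rotating the sample so that everything detectable is confined to columns that the reduction can write down itself.

### 1.1 Our Results

Throughout, $1/p$ and $1/\lambda$ are at most polynomial in $d$. Our first result uses a quantitative form of the assumption behind fully homomorphic encryption (Assumption 2.2).

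**Theorem 1.1 (Informal: the rare-tail mean is optimal).** *Assume circular LWE is nearly exponentially hard. For every margin-monotone profile with a constant floor, a polynomial-time algorithm needs $d^{1-o(1)}/\lambda^2$ samples to achieve constant correlation with the target direction. In particular, learning under RCN with $p=\Theta(\varepsilon)$ needs $d^{1-o(1)}/\varepsilon^2$ samples.*

The existence of a polynomial gap requires neither circularity nor near-exponential hardness.

**Theorem 1.2 (Informal: a gap from sparse parity).** *Assume noisy sparse parities cannot be learned in a fixed polynomial time. For every fixed RCN rate and every polynomial-time learner, there is $c>0$ such that the learner needs $d/\varepsilon^{1+c}$ samples.*

| Class of learners | Samples | Reference |
|---|---|---|
| Unbounded time | $\widetilde\Theta(d/\varepsilon)$ | see [DDK+23] |
| Polynomial time, upper bound | $\widetilde O(d/\varepsilon^2)$ | [DDK+23] |
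| SQ and low-degree tests, lower bound | $d^{1/2-\delta}/\varepsilon^2$ | [DDK+23] |
| Polynomial time, lower bound from sparse parity | $d/\varepsilon^{1+c}$ | Theorem 3.3 |
| Polynomial time, lower bound from circular LWE | $d^{1-\delta}/\varepsilon^2$ | Corollary 3.2 |

*Table 1: RCN in the critical regime $p=\Theta(\varepsilon)$.*

**Application to curriculum learning.** The curriculum of [MMV26] keeps careful labels and RCN labels in separate stages. They leave open the case of a single mixed pool, and propose designing filters for it. Section 4 determines the cost of such a pool when each instance has one anonymous label.

## 2 Technical Preliminaries

**Notation.** We write $\phi,\Phi$ for the standard normal density and CDF, and set $L=\log d$. Asymptotics are for $d\to\infty$ with $\eta,\delta,\gamma,A$ fixed, and *negligible* means $d^{-\omega(1)}$. Norms $\|\cdot\|_s$ of functions, and densities, are relative to the standard Gaussian measure.

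Let $H_m$ be the orthonormal Hermite polynomials, and define $U_\rho H_m=\rho^mH_m$. We use Nelson's hypercontractive inequality (see [OD14, Chapter 11]):
$$\|U_\rho f\|_s\le\|f\|_{1+(s-1)\rho^2}\qquad(s\ge1,\ 0\le\rho\le1).\tag{1}$$
For $F:\mathbb R^r\to\mathbb R$, let $\mathbb E_j$ average over coordinate $j$. The Efron–Stein components of $F$ are $F_T=\prod_{j\in T}(\mathrm{id}-\mathbb E_j)\prod_{j\notin T}\mathbb E_j\,F$. We put $F^{\ge k}=\sum_{|T|\ge k}F_T$ and $F^{<k}=F-F^{\ge k}$.

**Gaussian halfspace model.** The direction $w^\star$ is uniform on $S^{d-1}$, $X\sim\mathcal N(0,I_d)$, and $Z=\langle w^\star,X\rangle$. The label $Y$ is $\operatorname{sign}(Z+t^\star)$, flipped with probability $g(|Z+t^\star|)$. The bias is $p=\Phi(-t^\star)$.

A nonincreasing profile $g$ has *floor* $\eta$ if $\eta\le g\le1/2$, and $\eta$-RCN is the case $g\equiv\eta$. The function $q(z)=\mathbb P(Y=-1\mid Z=z)$ is then nonincreasing with values in $[\eta,1-\eta]$. The *signal* is
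$$\lambda=-\mathbb E[Zq(Z)]=p_-\|\mu_-\|_2 .$$
For absolutely continuous $g$, it equals $(1-2g(0))\phi(t^\star)+\mathbb E[-g'(|Z+t^\star|)]$ by [MMV26, eq. (2)]. An algorithm *$\gamma$-recovers* $w^\star$ if, with probability at least $\gamma$, it outputs a unit vector $\widehat w$ with $|\langle\widehat w,w^\star\rangle|\ge\gamma$.

**Computation.** Algorithms are randomized circuits that may depend on every parameter except $w^\star$. They read real numbers to polynomially many bits, and hypotheses are arbitrary circuits.

We describe reductions in exact arithmetic. They draw Gaussians, apply linear maps, and toss coins whose biases come from quadrature, simulation, or geometrically convergent Hermite series. Each step can be implemented within total variation $d^{-C}$ in size $d^{O(C)}$, and we ignore the resulting $o(1)$ error.

**Lemma 2.1 (Excess risk controls direction).** *Under $\eta$-RCN with $t^\star\ge4$, a hypothesis with excess risk at most $(1-2\eta)p/2$ yields, with high probability, a unit vector of correlation at least $1/4$ with $w^\star$. This takes $\mathrm{poly}(d/p)$ evaluations of the hypothesis and no further labels.*

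*Proof.* Write $t=t^\star$ and $R=\{Z<-t\}$, and let $H$ be the set that the hypothesis labels $-1$. Since $\mathbb P(H\triangle R)\le p/2$, we have $\mathbb P(H\cap R)-\mathbb P(H\setminus R)\ge p/2$ and $\mathbb P(H)\le3p/2$. Mills' bound gives $\mathbb E(Z-t)_+\le p/t$. Hence
$$\mathbb E[-Z\mathbf 1_H]\ge tp/2-p/t,\qquad \|\mathbb E[X\mathbf 1_H]\|_2\le3tp/2+p/t.$$
The ratio is at least $0.28$, and $\mathbb E[X\mathbf 1_H]$ can be estimated from fresh Gaussians. ∎

### 2.1 Hardness Assumptions

**Circular LWE.** For a key length $\ell$, let $Q$ be the least prime above $\ell^{10}$. Let $\chi$ be the discrete Gaussian of standard deviation $\ell$, truncated to $[-\ell^2,\ell^2]$. The key $\sigma$ is uniform in $\{0,1\}^\ell$, and we put $\sigma_0=1$.

An encryption of $\mu\in\mathbb Z_Q$ is $(\mathbf a,\langle\mathbf a,\sigma\rangle+\mu+e)$, with $\mathbf a$ uniform in $\mathbb Z_Q^\ell$ and $e\sim\chi$. The *evaluation key* consists of encryptions of $2^m\sigma_u\sigma_v$ for $1\le u\le\ell$, $0\le v\le\ell$ and $0\le m\le\log_2Q$.

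**Assumption 2.2.** There is $\kappa\in(0,1)$ such that the following holds for all large $\ell$, with $S=2^{\ell/(\log\ell)^\kappa}$. No circuit of size $S$, given the evaluation key and encryptions of zero, finds $\sigma$ with probability $1/S$.

This is key recovery for the scheme of [BV11] with its relinearization key encrypted under the same secret. See [MV24] for this family of assumptions. The fastest attack we know takes time $2^{O(\ell/\log\log\ell)}$ [KF15] and makes no use of the circularity.

**Noisy sparse parity.** Hidden indices $i_1,\dots,i_r\in[D]$ are fixed. A sample is a uniform table $u\in\mathbb F_2^{[r]\times[D]}$ together with the bit $\sum_ju(j,i_j)$, flipped with probability $1/4$.

**Assumption 2.3.** For every $C$ there is $r\ge2$ such that, for all large $D$, no circuit of size $D^C$ finds every choice of hidden indices with probability $2/3$.

The usual $r$-sparse problem [FGKP09] reduces to this one by randomly splitting the variables into $r$ blocks. Known algorithms take time $D^{\Omega(r)}$ [Val15].

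## 3 Overview of Techniques

We begin with the formal statements. Fix $\eta\in(0,1/2)$, $\delta,\gamma\in(0,1)$ and $A,C\ge1$, and let $d$ be sufficiently large.

**Theorem 3.1 (Direction recovery under a noise floor).** *Suppose Assumption 2.2 holds. For every threshold and every margin-monotone profile with floor $\eta$ and signal $\lambda\ge d^{-A}$, no circuit of size $d^C$ can $\gamma$-recover $w^\star$ from $n\le d^{1-\delta}/\lambda^2$ samples.*

Under RCN, $\lambda=(1-2\eta)\phi(t^\star)=\widetilde\Theta(p)$, so Lemma 2.1 gives the following.

**Corollary 3.2 (Learning under RCN).** *Suppose Assumption 2.2 holds, $t^\star\ge4$ and $p\ge d^{-A}$. No circuit of size $d^C$ reaches excess risk $(1-2\eta)p/2$ under $\eta$-RCN with probability $\gamma$ from $d^{1-\delta}/p^2$ samples.*

**Theorem 3.3 (A polynomial gap from sparse parity).** *Suppose Assumption 2.3 holds, and let $p=1/d$. There is $c=c(C)>0$ such that no circuit of size $d^C$, given $d/p^{1+c}$ samples with $\eta$-RCN, either $\gamma$-recovers $w^\star$ or reaches excess risk $(1-2\eta)p/2$ with probability $\gamma$.*

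If $\lambda>d^{-\delta/3}$, Theorem 3.1 holds unconditionally. Given the instances and the coins, the output is one of $2^n=2^{o(d)}$ vectors. Each has correlation $\gamma$ with $w^\star$ with probability at most $2e^{-\gamma^2d/2}$. From now on we therefore assume
$$d^{-A}\le\lambda\le d^{-\delta/3},\qquad n\le d^{1-\delta}/\lambda^2.\tag{2}$$

**Removing what is detectable.** Given the labels, the column of margins has a nonzero conditional mean, and this is what the average detects. We cancel that mean by tilting the hidden direction slightly toward a data-dependent direction orthogonal to it. The tilt reveals one column, which creates a new but much smaller conditional mean. After a constant number of rounds, the following problem remains.

**Definition 3.4 (Centered instance).** A function $f$ is *admissible* if $\mathbb Ef=\mathbb E[zf(z)]=0$ and
$$1+f(z)=c_f\,e^{-\theta z}h(z),$$
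where $h:\mathbb R\to[\eta,1-\eta]$ is monotone, $|\mathbb E[zh(z)]|\le3\lambda$, and $|\theta|\le3\lambda/\eta$. A *centered instance* consists of $n$ independent rows in $\mathbb R^{d_1}$. Each row has density $1+f(\langle v,x\rangle)$ for its own known admissible $f$. The unit vector $v$ is uniform and common to all rows.

**Proposition 3.5 (Recentering).** *Under (2), suppose a circuit $\gamma$-recovers $w^\star$. Then there is a centered instance with $d_1=\Theta(d)$ on which a circuit with $d^{O(1)}$ more gates $(\gamma/2)$-recovers $v$. Under RCN, each $h$ takes only the values $\eta$ and $1-\eta$, and jumps at $-t^\star+o(1/t^\star)$.*

**Planting a key in the direction.** We split a secret key into $r$ short shares $i_1,\dots,i_r\in[D]$, any $k$ of which determine it. We view $rD$ coordinates as a table $x(j,i)$, and let $v$ equal $r^{-1/2}$ on the $r$ *hidden entries* $(j,i_j)$. A vector correlated with $v$ reveals the key.

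Without knowing the key, the reduction can sample the Efron–Stein components of order at least $k$ of a function of the hidden entries. A generic method does this with a loss of $2^{O(r)}$ in amplitude. To reach every fixed noise rate we use the rare tail. When the margin coordinate is extreme, many hidden entries are large. Large entries are so rare that they can be made to carry a message while the table stays Gaussian.

**Hiding the remainder.** The components of order below $k$ cannot be sampled. By (1), their squared norm is about $\lambda^{2/(1+\rho)}$, where $\rho=(k-1)/r$. We replace them by a function that needs no knowledge of the key and gives $\langle v,x\rangle$ exactly the right law. A random rotation then hides the difference statistically, as long as
$$n\,\lambda^{2/(1+\rho)}\ll d.$$
Sparse parity supports $k=r$, which gives an exponent slightly above $1$. Circular LWE supports $k=o(r)$, which gives the optimal exponent $2$.

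Appendix B proves Proposition 3.5, and Appendix C treats the remainder. Appendices D and E construct the samplers and prove Theorems 3.1 and 3.3.

## 4 Applications to Curriculum Learning

Fix $\alpha\in(0,1)$. In a *mixed pool*, each label comes from a source profile $g_1$ with probability $\alpha$, and from $\eta$-RCN otherwise. Let $g_1$ be regularly varying in the sense of [MMV26, Definition 2.2], which includes noiseless and probit labels. Let $p_1$ be the probability of the label $-1$ under the source.

**Corollary 4.1 (The cost of shuffling).** *Let $t^\star\ge1$ and $p\ge d^{-A}$. If the source samples are marked, the rare-tail mean reaches angle $O(1/t^\star)$ from $\widetilde O(d/p_1)$ samples. If they are not marked, then under Assumption 2.2 no polynomial-size circuit $\gamma$-recovers $w^\star$ from $d^{1-\delta}/p_1^2$ samples.*

*Proof.* The proof of [MMV26, Theorem 3.1] shows that $\|\mu_-\|_2\ge1/\mathrm{polylog}(1/p)$ for the source. Their eq. (1) states that $\widetilde O(d/(p_1\|\mu_-\|_2^2))$ source samples suffice, which gives the first claim.

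The unmarked pool is margin-monotone with floor $(1-\alpha)\eta$. Its signal is $\lambda=\alpha\lambda_1+(1-\alpha)(1-2\eta)\phi(t^\star)$, where $\lambda_1$ is the signal of the source. We have $p_1\ge p/2$ and $\phi(t^\star)\le2t^\star p$. Truncating at $|Z|\le L$ gives $\lambda_1=O(Lp_1)$. Thus $\Omega(p)\le\lambda\le O(Lp_1)$, and Theorem 3.1 applies with $\delta/2$. ∎

For a noiseless source the pool is itself RCN, so $\widetilde O(d/p)$ unmarked samples suffice information-theoretically. The whole benefit of the curriculum is then computational. A useful filter must rely on side information, such as annotator identities or repeated labels.

## 5 Limitations and Open Questions

Assumption 2.2 is not known to follow from worst-case lattice problems. Remark D.5 weakens it to a subexponential assumption when the noise is close to $1/2$. We do not know how to obtain the exponent $2$ without circularity, and the exponent in Theorem 3.3 depends on the learner's running time.

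Our bounds lose a factor $d^{o(1)}$, and the floor must be constant. When the floor is polynomially small, we expect the rate $dp_-/\lambda^2$ to remain optimal, but our samplers do not reach that regime.

## A Related Work

**Cryptographic hardness for halfspaces.** The closest earlier result is the SQ bound of [DDK+23], which concerns testing. Reductions from LWE are known for distribution-free Massart noise [DKMR22, Tie23] and for agnostic learning under Gaussian marginals [DKR23, Tie23, HJ26]. They build on continuous LWE [BRST21, GVV22]. In those models the reduction may choose the noise, whereas ours must reproduce a prescribed distribution. Sparse hidden directions appear in [GVV22], and keys much shorter than the learner's dimension appear there and in [Var26].

**Hidden directions.** Centered instances are cases of non-Gaussian component analysis [DKS17]. Bresler and Jiang [BJ23] obtain detection–recovery gaps by reduction for planted subgraphs. Our recentering is inspired by the iterative conditioning used for message passing [Bol14]. Lemma C.2 is a second-moment argument over rotations, in the style of [MRZ15].

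**Homomorphic encryption and communication.** Lemma D.1 combines bootstrapping [Gen09], branching-program evaluation [GSW13, BV14] and randomized gadget decomposition [BPMW16]. We prove it because we need the exact law of the noise. Lemma D.2 uses the linearity behind threshold decryption [BD10]. Lemma E.1 is an unbiased version of a Nisan-style protocol for threshold gates [Nis93].

## B Recentering the Sample

**Lemma B.1 (Admissible functions).** *If $f$ is admissible, then $c_fh(0)=1+O(\lambda)$, and $\|f\|_s=O(\lambda^{1/s})$ uniformly over bounded $s\ge1$. Moreover, $|h(z)-h(0)|=O(\sqrt\lambda)$ for $|z|\le t_0:=\sqrt{\log(1/\lambda)}$.*

*Proof.* Let $\nu=|dh|$. Integration by parts gives $\int\phi\,d\nu\le3\lambda$. Hence $\nu([-t_0,t_0])\le3\lambda/\phi(t_0)=O(\sqrt\lambda)$, and
$$\mathbb E|h-h(0)|=\int\Phi(-|t|)\,d\nu(t)\le6\lambda.$$
Since $h$ is bounded, $\|h-h(0)\|_s=O(\lambda^{1/s})$. Also $\|e^{-\theta z}-1\|_s=O(\lambda)$. The condition $\mathbb Ef=0$ now gives the first claim, and the triangle inequality gives the second. ∎

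The next lemma says that a Gaussian matrix contains, up to rotation, a column with any prescribed mean of norm $o(\sqrt d)$.

**Lemma B.2 (A free mean shift).** *Let $m\in\mathbb R^n$ satisfy $\|m\|_2^2=o(d')$. Let $B\in\mathbb R^{n\times d'}$ have independent columns, the first with law $\mathcal N(m,I_n)$ and the others with law $\mathcal N(0,I_n-mm^\top/d')$. If $O$ is an independent Haar orthogonal matrix, then $BO$ is within total variation $o(1)$ of a standard Gaussian matrix.*

*Proof.* Choose an orthonormal basis of $\mathbb R^n$ whose first vector is parallel to $m$. All rows but the first are standard Gaussian and independent of it. After rotation, only the squared norm $N$ of the first row matters.

Put $\xi=\|m\|_2^2/d'$. Then $N=(\|m\|_2+\zeta)^2+(1-\xi)\chi^2_{d'-1}$ for an independent standard Gaussian $\zeta$, so
$$\frac{N-d'}{\sqrt{2d'}}=(1-\xi)\frac{\chi^2_{d'-1}-d'}{\sqrt{2d'}}+\frac{2\|m\|_2\zeta+\zeta^2}{\sqrt{2d'}}.$$
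Standardized chi-squared variables converge to $\mathcal N(0,1)$ in total variation. The last term is independent of the first and tends to zero in probability. Hence $N$ and $\chi^2_{d'}$ are $o(1)$ apart in total variation. ∎

**Proof of Proposition 3.5.** Let $K=\lceil8(1+A)/\delta\rceil$, $\tau_l=d^{-\delta l/4}$ and $c_l=\sqrt{1-\tau_l^2}$. By (2), $n\tau_K=o(1)$.

*A sequence of weak observations.* Consider one sample, with margin coordinate $z$ and label $y$. Take independent standard Gaussians $\xi_1,\dots,\xi_K$. Set $\tilde z_0=z$ and
$$\tilde z_l=c_l\tilde z_{l-1}-\tau_l\xi_l,\qquad\tilde a_l=\tau_l\tilde z_{l-1}+c_l\xi_l.$$
The variables $\tilde a_1,\dots,\tilde a_l,\tilde z_l$ are independent standard Gaussians. Moreover, $z=C_l\tilde z_l+\alpha_l$, where $C_l=c_1\cdots c_l$ and $\alpha_l=\sum_{i\le l}C_{i-1}\tau_i\tilde a_i$.

Put $q_{-1}=q$ and $q_{+1}=1-q$. Given $(y,\tilde a_1,\dots,\tilde a_l)$, the variable $\tilde z_l$ has density proportional to $q_y(C_l\,\cdot+\alpha_l)$. Its conditional mean is $\theta_l=\Theta_y(C_l,\alpha_l)$, where
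$$\Theta_y(C,\alpha)=\frac{\mathbb E[\zeta\,q_y(C\zeta+\alpha)]}{\mathbb E[q_y(C\zeta+\alpha)]},\qquad\zeta\sim\mathcal N(0,1).$$

*The means stabilize.* Let $\nu=|dq|$, so that $\int\phi\,d\nu=\lambda$. The numerator above is $\pm\int\phi((t-\alpha)/C)\,d\nu(t)$. The denominator is at least $\eta$, and equals a constant $\pm\int\Phi((\alpha-t)/C)\,d\nu(t)$.

Suppose $|\alpha|\le L^{-3}$ and $0\le1-C\le L^{-3}$. Then $\phi((t-\alpha)/C)\le2\phi(t)$ for $|t|\le L$. The range $|t|>L$ contributes negligibly to the numerator and to the derivatives of both integrals. Therefore $|\Theta_y|\le3\lambda/\eta$ and $\|\nabla\Theta_y\|=O(L^2\lambda)$ on this region.

Outside a negligible event, $|\tilde a_l|\le L$ for all samples and all $l$. On that event,
$$|\theta_l|\le3\lambda/\eta,\qquad|\theta_l-\theta_{l-1}|=O(L^3\lambda\tau_l)\quad(l\ge1).\tag{3}$$
Put $\theta_{-1}=0$ and $m_l=(\theta_{l-1}-c_l\theta_{l-2})/\tau_l$. This is a function of $(y,\tilde a_1,\dots,\tilde a_{l-1})$, and (3) gives $|m_l|=O(L^3\lambda d^{\delta/4})$.

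From now on, each symbol denotes the column of its values over the $n$ samples. By (2), $\|m_l\|_2^2=O(L^6d^{1-\delta/2})=o(d)$.

*Realizing the shifts.* Up to a Haar rotation, the data matrix consists of the column $z$ and $d-1$ independent Gaussian columns, with $w^\star$ the first basis vector. Set aside $K$ groups of $d'=\lfloor d/(2K)\rfloor$ Gaussian columns.

For $l=1,\dots,K$ in turn, replace group $l$ by the column $m_l+\xi_l$ and a matrix $W_l$ of $d'-1$ fresh columns from $\mathcal N(0,I_n-m_lm_l^\top/d')$. The global Haar rotation absorbs rotations within a group. We may therefore apply Lemma B.2 conditionally on $z$, $y$ and the earlier groups. The joint law of the rotated data, the labels and $w^\star$ changes by $o(1)$.

Next set $z_0=z$, and successively rotate the pair of columns $(z_{l-1},m_l+\xi_l)$ into
$$z_l=c_lz_{l-1}-\tau_l(m_l+\xi_l),\qquad a_l=\tau_lz_{l-1}+c_l(m_l+\xi_l).$$
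By induction, $z_l=\tilde z_l-\theta_{l-1}$ and $a_l=\tilde a_l-\tau_l\theta_{l-2}+c_lm_l$. The direction $v$ of the column $z_K$ satisfies $\langle v,w^\star\rangle=C_K=1-o(1)$.

*The remaining columns.* Condition on $y$ and on all $\tilde a_l$ and $W_l$. This fixes every column except $z_K$ and the untouched Gaussian columns, which together number $d_1=d-Kd'\ge d/2$.

The entries of $z_K=\tilde z_K-\theta_{K-1}$ are conditionally independent, and their Lebesgue densities have variation $O(1)$. By (3), replacing $z_K$ with $\tilde z_K-\theta_K$ costs $O(n\tau_K)=o(1)$ in total variation.

Each entry now has mean zero and density proportional to $e^{-\theta_Kz}h(z)$, where $h(z)=q_y(C_K(z+\theta_K)+\alpha_K)$. The estimate used for the numerator gives $|\mathbb E[zh(z)]|\le3\lambda$. Under RCN, $h$ has the stated form. After a Haar rotation of their own, these $d_1$ columns are a centered instance.

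By averaging, we can fix the conditioned variables, outside the negligible event, so that the circuit still succeeds with probability $\gamma-o(1)$. The new circuit appends the fixed columns and labels, rotates at random, and runs the old circuit. It then rotates the answer back, projects it to the $d_1$ coordinates, and normalizes. ∎

## C Hiding the Low-Order Part

Let $x\in\mathbb R^{[r]\times[D]}$ be a table. Write $x_j=x(j,i_j)$ for its hidden entries, $x^\star=(x_1,\dots,x_r)$, and $z=r^{-1/2}\sum_jx_j=\langle v,x\rangle$. We regard functions of $z$ as functions of $x^\star$. Let $V_0$ be the orthogonal complement of $v$ within the span of the hidden coordinates.

For a subspace $V\perp v$, a function of $z$ and of the projection onto $V$ is *quiet on $V$* if, for almost every $z$, it is orthogonal to all affine functions on $V$.

A symmetric function $\Delta(x^\star)$ with $\mathbb E[\Delta\mid z]=0$ is quiet on $V_0$. Indeed, $\mathbb E[\Delta x_j\mid z]$ does not depend on $j$, and vectors in $V_0$ have coordinate sum zero.

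**Lemma C.1 (Completion).** *Let $2\le k\le r$, $\rho=(k-1)/r$, and let $J$ be a positive integer with $r\rho^{2J}\le1$. Let $f\in L^2$ satisfy $\mathbb Ef=\mathbb E[zf]=0$. There are univariate functions $\bar f$ and $\psi$, with $\mathbb E\psi=\mathbb E[z\psi]=0$, such that*
$$\Delta_0=\bar f^{\ge k}+\sum_{j=1}^r\psi(x_j)-f$$
*is quiet on $V_0$. For every $s\ge2$ with $(s-1)r\rho^{2J}\le1$,*
$$\|\bar f-f\|_s+\|\bar f^{<k}\|_s\le2J3^{rJ}\|f\|_{1+(s-1)\rho},\qquad\|\psi\|_s\le2^{rJ}\|f\|_{1+(s-1)r\rho^{2J}}.$$
*Moreover, $\bar f$ is a signed sum of at most $J3^{rJ}$ functions $U_\tau f$ with $\tau\in[0,1]$.*

*Proof.* Define $\Pi f=\mathbb E[f^{<k}\mid z]$ and $\bar f=\sum_{i=0}^{J-1}\Pi^if$.

The function $f^{<k}$ is a signed sum of at most $3^r$ terms $\mathbb E[f\mid x_S]$ with $|S|<k$. Each term is $U_{\sqrt{|S|/r}}f$ evaluated at a standard Gaussian, and its conditional expectation given $z$ is $U_{|S|/r}f$. By (1), both $\|f^{<k}\|_s$ and $\|\Pi f\|_s$ are at most $3^r\|f\|_{1+(s-1)\rho}$. Iterating gives the first bound and the last claim.

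The Hermite addition formula reads
$$H_m(z)=\sum_{|\alpha|=m}\Big(\tbinom m\alpha r^{-m}\Big)^{1/2}\prod_jH_{\alpha_j}(x_j).$$
It shows that $\Pi H_m=\nu_mH_m$, where $\nu_m$ is the probability that $m$ uniform draws from $[r]$ take fewer than $k$ values. In particular, $\nu_m\le2^r\rho^m$. Writing $f=\sum_{m\ge2}\hat f_mH_m$, define
$$\psi=\sum_{m\ge2}r^{m/2-1}\nu_m^J\hat f_mH_m.$$
Applying (1) twice,
$$\|\psi\|_s^2\le\sum_m(s-1)^m\hat\psi_m^2\le4^{rJ}\sum_m\big((s-1)r\rho^{2J}\big)^m\hat f_m^2\le4^{rJ}\|f\|_{1+(s-1)r\rho^{2J}}^2.$$

Finally, $\mathbb E[H_m(x_j)\mid z]=r^{-m/2}H_m(z)$, so $\mathbb E[\sum_j\psi(x_j)\mid z]=\Pi^Jf$. Also $\mathbb E[\bar f^{\ge k}\mid z]=(\mathrm{id}-\Pi)\bar f=f-\Pi^Jf$. Hence $\mathbb E[\Delta_0\mid z]=0$, and $\Delta_0$ is symmetric. ∎

The reduction cannot locate the hidden entries, so it will add $\psi$ at every entry. Write $\Psi(x)=\sum_{j,i}\psi(x(j,i))$. Each unwanted term is quiet on its own coordinate axis.

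**Lemma C.2 (Rotation hides quiet terms).** *Fix a unit vector $v\in\mathbb R^{d_1}$ and a constant $s>2$. For each of $n$ rows, let*
$$G=1+f(z)+\sum_a\Delta_a,$$
*where $f$ is admissible and $\Delta_a$ is quiet on $V_a$. Suppose that*
$$W:=\sum_{\rm rows}\Big(\sum_a\dim(V_a)\,\|\Delta_a\|_s\Big)^2=o(d_1).$$
*Draw the rows independently, each from a density within $o(1/n)$ of its $G$ in $L^1$. Apply one Haar rotation fixing $v$ to all of them. The result is within total variation $o(1)$ of independent rows with densities $1+f(z)$.*

*Proof.* Replacing the true densities by the possibly signed functions $G$ costs $(1+o(1/n))^n-1=o(1)$ in $L^1$. Let $P=\prod_{\rm rows}(1+f)$, and let $\bar G$ be the rotation average of $\prod_{\rm rows}G$. Quiet functions have mean zero, so $\mathbb E\bar G=1$. By Cauchy–Schwarz,
$$1+\|\bar G-P\|_1^2\le\mathbb E\frac{\bar G^2}{P}=\mathbb E_R\prod_{\rm rows}\Big(1+\sum_{a,b}\mathbb E\frac{\Delta_a(x)\Delta_b(Rx)}{1+f(z)}\Big),$$
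where $R$ is Haar on the orthogonal group of $v^\perp$.

Fix $z$, and let $P_a$ be the projection onto $V_a$. Expand $\Delta_a$ and $\Delta_b$ in Hermite polynomials along singular vectors of $P_bRP_a$. Two basis polynomials are correlated only if they have the same multi-index, and their correlation is then the corresponding product of singular values. Only degrees at least two occur. Integrating over $z$, the $(a,b)$ term is therefore at most
$$\|P_bRP_a\|_{\rm op}^2\Big(\mathbb E\frac{\Delta_a^2}{1+f}\Big)^{1/2}\Big(\mathbb E\frac{\Delta_b^2}{1+f}\Big)^{1/2}$$
in absolute value. Every fixed moment of $1/(1+f)$ is bounded, so Hölder's inequality gives $\mathbb E[\Delta_a^2/(1+f)]=O(\|\Delta_a\|_s^2)$.

Bound the operator norm by the Frobenius norm. The product is then at most the exponential of a nonnegative combination of terms $\langle e',Re\rangle^2$, for unit vectors $e,e'\perp v$, with total weight $O(W)$. Each $\langle e',Re\rangle$ has even moments at most those of $\mathcal N(0,1/(d_1-1))$. By Jensen's inequality, the expectation is at most $(1-O(W/d_1))^{-1/2}=1+o(1)$. ∎

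**Lemma C.3 (Reading off hidden entries).** *Take the centered instance and the circuit of Proposition 3.5. Suppose we can sample tables that, padded with Gaussians, satisfy Lemma C.2. Then with probability at least $\gamma/3$ we can list at most $16r/\gamma^2$ entries, of which at least $\gamma^2r/16$ are hidden.*

*Proof.* Apply a Haar rotation, run the circuit, and rotate its answer $\widehat v$ back. By Lemma C.2, $|\langle\widehat v,v\rangle|\ge\gamma/2$ with probability at least $\gamma/2-o(1)$.

List the entries where $|\widehat v|\ge\gamma/(4\sqrt r)$. Unlisted entries contribute at most $\gamma/4$ to the inner product. If $N$ hidden entries are listed, they contribute at most $\sqrt{N/r}$. ∎

## D The Reduction from Circular LWE

Fix $\kappa<\kappa_1<\kappa_2<\kappa_3<1$, and set
$$\ell=\lceil L(\log L)^{\kappa_1}\rceil,\qquad k=\lceil(\log L)^{\kappa_2}\rceil,\qquad r=\lceil(\log L)^{\kappa_3}\rceil.$$
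Then $2^{O(r)}=L^{o(1)}$, and every polynomial in $d$ is eventually below the bound $S$ of Assumption 2.2. Fix a constant $J$ with $r\rho^{2J}\to0$.

Pad $\sigma$ with zeros and arrange it as a $k\times\lceil\ell/k\rceil$ matrix $\Sigma$. Choose a prime $\varpi\in(r,2r]$, and let $M_j$ be the integer row vector $(j^m\bmod\varpi)_{0\le m<k}$. The $j$th share is the integer vector $i_j=M_j\Sigma$. It ranges over a set of size
$$D=(k\varpi)^{\lceil\ell/k\rceil}=d^{o(1)}.$$
Any $k$ rows $M_j$ form a Vandermonde matrix modulo $\varpi$. Their determinant is thus a nonzero integer, and its size is at most $(k\varpi)^k<Q$. Hence $\sigma$ is a known linear function, modulo $Q$, of any $k$ shares.

### D.1 Computing on the key

Let $\mathcal V\le\ell^7$ be the sum of the squared errors in the evaluation key. The reduction guesses this integer, and we assume that the guess is right. Let $\chi^\star$ be the convolution of $\chi$ with $\mathcal N(0,\ell^{10})$.

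**Lemma D.1 (Evaluation with known noise).** *Given a circuit $\mathsf C:\{0,1\}^\ell\to\mathbb Z_Q$ of size $d^{O(1)}$, we can sample*
$$(\mathbf a,\ \langle\mathbf a,\sigma\rangle+\mathsf C(\sigma)+e)\in\mathbb Z_Q^\ell\times\mathbb R/Q\mathbb Z,$$
*with $\mathbf a$ uniform and $e\sim\chi^\star$ independent, in size $d^{O(1)}$. For every fixed key and evaluation key, the total variation error is negligible.*

*Proof.* Identify a ciphertext $(\mathbf a,b)$ with $c=(b,-\mathbf a)$. Its *phase* is $\varphi(c)=\sum_{v=0}^\ell c_v\sigma_v$. The evaluation key consists of ciphertexts $\mathsf K_{uvm}$ with phases $2^m\sigma_u\sigma_v+e_{uvm}$.

*Selection.* Given $u$ and ciphertexts $c^0,c^1$, draw independent integers $R_{vm}$ with weights $e^{-R^2/2\ell^2}$. For each $v$, condition on $\sum_m2^mR_{vm}\equiv c^1_v-c^0_v\pmod Q$. Then $c^0+\sum_{v,m}R_{vm}\mathsf K_{uvm}$ has phase
$$\varphi(c^{\sigma_u})+\sum_{v,m}R_{vm}e_{uvm}.$$

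Let $\Gamma(\xi)=\mathbb Ee^{2\pi i\xi R}$ for one unconditioned draw. Poisson summation gives $\Gamma(\xi)=e^{-2\pi^2\ell^2\operatorname{dist}(\xi,\mathbb Z)^2}+e^{-\Omega(\ell^2)}$. For unconditioned draws and any residue $c$,
$$\mathbb E\Big[e^{2\pi i\sum_m\xi_mR_m}\mathbf 1\Big\{\sum_m2^mR_m\equiv c\Big\}\Big]=\frac1Q\sum_{t\in\mathbb Z_Q}e^{-2\pi itc/Q}\prod_m\Gamma(\xi_m+t2^m/Q).$$
For $t\ne0$, repeated doubling shows that some $t2^m/Q$ is at distance at least $1/4$ from $\mathbb Z$. If all $|\xi_m|\le1/8$, these terms are therefore $e^{-\Omega(\ell^2)}$.

Taking $\xi=0$, each congruence has probability $(1+o(1))/Q$, so rejection sampling is efficient. For all $|\xi_m|\le1/8$ and every residue, the conditional characteristic function is
$$e^{-2\pi^2\ell^2\sum_m\xi_m^2}\pm e^{-\Omega(\ell^2)}.\tag{4}$$

*Functions of phases.* Suppose we hold $O(\log Q)$ ciphertexts and want a $\mathbb Z_Q$-valued function of their phases. A branching program computes it by reading $\sigma_1,\dots,\sigma_\ell$ and storing the partial sums. Its width is $Q^{O(\log Q)}=d^{o(1)}$.

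Give each sink the ciphertext with $\mathbf a=0$ and $b$ equal to its value. Working backward, give each node that reads $\sigma_u$ the selection of its two children. The phase at the source is the desired value plus an error $E$, the sum of the $\ell$ selection errors along the path of $\sigma$.

Outside a negligible event, all $|R_{vm}|\le\ell^2$, so $|E|\le\ell^7$. Conditioning layer by layer and using (4), for any fixed input ciphertexts we have
$$\mathbb Ee^{2\pi i\xi E}=e^{-2\pi^2\ell^2\mathcal V\xi^2}\pm e^{-\Omega(\ell^2)}\qquad\text{for }|\xi|\le1/(8\ell^2).\tag{5}$$

*Circuits.* Encode a bit by a phase within $\ell^7$ of $0$ or $\lfloor Q/2\rfloor$. The key bit $\sigma_u$ is encoded by $\lfloor Q/2\rfloor$ times the $u$th basis vector. Each gate of $\mathsf C$ is a function of two phases, and the output is a function of $O(\log Q)$ phases. We obtain a ciphertext of phase $\mathsf C(\sigma)+E$, with $E$ as in (5).

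Add $\mathcal N(0,\ell^{10}-\ell^2\mathcal V)$ to $b$, and compare the total error with $\mathcal N(0,\ell^{10})$ on $\mathbb R/Q\mathbb Z$. For $|\xi|\le1/(8\ell^2)$, their Fourier coefficients differ by $e^{-\Omega(\ell^2)}$. For larger $|\xi|$, both are at most $e^{-\pi^2\ell^{10}\xi^2}$ in modulus. Summing over $\xi\in Q^{-1}\mathbb Z$ shows that the total variation distance is negligible.

Finally, add a fresh encryption of zero. This makes $\mathbf a$ uniform and independent of the error, and adds a draw from $\chi$. ∎

**Lemma D.2 (Masked sums).** *Given $T\subseteq[r]$ with $|T|\ge k$ and a circuit $\mathsf C$ as above, we can sample, up to negligible error, a uniform table $u\in\mathbb Z_Q^{T\times[D]}$ together with*
$$b=\sum_{j\in T}u(j,i_j)+\mathsf C(\sigma)+e,$$
*where $e\sim\chi^\star$ is independent of $u$.*

*Proof.* Draw a uniform table $u'$, and apply Lemma D.1 to $\sigma\mapsto\mathsf C(\sigma)+\sum_{j\in T}u'(j,i_j)$. By linear reconstruction, we can compute from $\mathbf a$ a table $u''$ such that $\sum_{j\in T}u''(j,i_j)=\langle\mathbf a,\sigma\rangle$ for every key. Output $u=u'+u''$. It is uniform and independent of $e$, because $(\mathbf a,e)$ is independent of $u'$. ∎

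We call $\mathsf C(\sigma)$ the *message*. By hardwiring tables and coins into $\mathsf C$, we can make the message any efficient randomized function of the hidden entries of tables that we already hold. From now on we treat Lemma D.2 as exact.

### D.2 Two samplers

**Lemma D.3 (Small corrections).** *Let $F:\mathbb R^r\to[-\epsilon_0,\epsilon_0]$ be efficiently computable. We can sample a standard Gaussian table $x$ and a number $Y_1$ with $|Y_1|\le4\cdot8^r\epsilon_0$ and $\mathbb E[Y_1\mid x]=F^{\ge k}(x^\star)$.*

*Proof.* Let $F'=(F+\epsilon_0)/(2\epsilon_0)$, and choose $T\subseteq[r]$ uniformly. If $|T|<k$, output a Gaussian table and $Y_1=0$.

Otherwise draw a Gaussian table $x^0$. Call Lemma D.2 with a message that is $0$ with probability $F'(x^{0\star})$ and uniform otherwise. In the blocks of $T$, keep each entry of $x^0$ with probability $(1+\cos(2\pi u(j,i)/Q))/2$. Resample all other entries. The resulting table $x$ is standard Gaussian.

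Let $\omega=e^{2\pi i/Q}$ and $c_e=\mathbb E\cos(2\pi e/Q)\ge1/2$. Then
$$\mathbb E[e^{2\pi ib/Q}\mid x^0,u]=c_eF'(x^{0\star})\prod_{j\in T}\omega^{u(j,i_j)}.$$
Distinct entries are independent. For one entry in a block of $T$ and any bounded function $\varphi$,
$$\mathbb E[\varphi(x^0)\omega^u\mid x]=\tfrac14(\varphi(x)-\mathbb E\varphi).$$
Consequently $\mathbb E[\cos(2\pi b/Q)\mid x,T]=c_e4^{-|T|}F'_T(x^\star)$. Output $Y_1=2\epsilon_02^r4^{|T|}\cos(2\pi b/Q)/c_e$. ∎

**Lemma D.4 (Labels from the rare tail).** *Let $h$ come from an admissible function. We can sample a standard Gaussian table $x$ and a bit $Y_2$ with $\mathbb E[Y_2\mid x]=\widehat F(x^\star)$. The function $\widehat F$ is efficiently computable and does not depend on the key. It satisfies $\widehat F^{\ge k}=\widehat F-\mathbb E\widehat F$ and, outside a negligible set,*
$$|\widehat F(x^\star)-(h(z)-\eta)|\le L^{-2}.$$

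*Proof.* Call a number *large* if its absolute value exceeds $t_0/(2\sqrt r)$, with $t_0$ from Lemma B.1, and *small* otherwise. By (2), a Gaussian is large with probability $\beta=e^{-\Omega(L/r)}$. In particular, $Q^{2^r}\beta\le1$. For every entry, draw a Gaussian $x^+$ conditioned to be large and a Gaussian $x^-$ conditioned to be small.

For each $T$ with $|T|\ge k$, let $z^T$ be the value of $z$ obtained by using $x^+$ in the blocks of $T$ and $x^-$ elsewhere. Call Lemma D.2 on $T$, with message $\lfloor Q/2\rfloor$ times a fresh bit of mean $h(z^T)-\eta$. This gives $(u^T,b^T)$.

An entry $(j,i)$ now has $N\le2^r$ symbols $u^T(j,i)$, one for each such $T\ni j$. If all are zero, declare the entry large with probability $Q^N\beta$. In every other case declare it small. Let $x$ use $x^+$ or $x^-$ accordingly. Entries are large independently with probability $\beta$, independently of $x^\pm$, so $x$ is standard Gaussian.

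Say that $T$ *passes* if $b^T$ is within $\ell^6$ of $0$ or $\lfloor Q/2\rfloor$. Let $Y_2$ be the bit decoded from a largest passing set. If no set passes, let $Y_2$ be a fresh bit of mean $h(0)-\eta$. The law of $Y_2$ given $x$ involves only the hidden entries, and can be simulated from $x^\star$ without the key. This defines $\widehat F$.

*Accuracy.* Condition on $x$, and let $T^\star$ be the set of blocks whose hidden entry is large. A set $T\not\subseteq T^\star$ contains a small hidden entry. The symbols of that entry are uniform conditioned on an event of probability $1-\beta$, so $T$ passes with probability $O(\ell^{-4})$. The probability that any such set passes is $O(2^r\ell^{-4})\le L^{-3}$.

If $|T^\star|\ge k$, the hidden symbols in $b^{T^\star}$ vanish and $z^{T^\star}=z$. Thus $T^\star$ passes and is decoded correctly, except with negligible probability. This gives the claimed bound.

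If $|T^\star|<k$, then $\widehat F$ is within $L^{-3}$ of $h(0)-\eta$. By Lemma B.1, this suffices unless $|z|>t_0$. In that case, fewer than $k$ hidden entries have a sum exceeding $t_0\sqrt r/2$ in absolute value. This has probability at most $2^{r+1}e^{-t_0^2r/(8k)}$, which is negligible because $r/k\to\infty$.

*No low-order part.* Fix $S\subseteq[r]$ with $|S|<k$. Condition on $x^\pm$, on the messages, and on everything in the blocks of $S$. Each $b^T$ still contains its own uniform symbol from a block outside $S$. Hence $Y_2$ is independent of $x_S$, and $\mathbb E[\widehat F\mid x_S]$ is constant. ∎

### D.3 Proof of Theorem 3.1

Suppose the theorem fails for infinitely many $d$, and take the centered instance of Proposition 3.5. For each row, apply Lemma C.1 to $f$ and set
$$G=1+\bar f^{\ge k}(x^\star)+\Psi(x).$$
We have $\rho\to0$, $r\rho^{2J}\to0$ and $\lambda\ge d^{-A}$. For every fixed $s\ge2$, Lemmas B.1 and C.1 therefore give
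$$\|\bar f-f\|_s+\|\psi\|_s+\|\Delta_0\|_s\le\lambda d^{o(1)}.\tag{6}$$
The difference $G-1-f$ is $\Delta_0$ plus fewer than $rD$ one-dimensional quiet terms. With $s=4$, the quantity in Lemma C.2 is $W\le n\lambda^2d^{o(1)}=o(d)$.

*Sampling from $G$.* Define
$$F_0=1+\bar f-c_f(\eta+\widehat F)=(\bar f-f)+c_f\big(e^{-\theta z}h-\eta-\widehat F\big).$$
By (6) and Markov's inequality with arbitrarily large $s$, both $|\bar f-f|$ and $|\psi|$ are at most $\sqrt\lambda$ outside a negligible set. Lemma D.4 then gives $|F_0|\le1/L$ outside a negligible set. Since $\widehat F^{\ge k}=\widehat F-\mathbb E\widehat F$,
$$G=c_f\widehat F+\big(1-c_f\mathbb E\widehat F+F_0^{\ge k}+\Psi\big).$$
Clip $F_0$ at $\pm1/L$ and $\psi$ at $\pm\sqrt\lambda$. By Cauchy–Schwarz, this changes $G$ negligibly in $L^1$. After clipping, $|\Psi|=o(1)$, and Lemma D.3 applied to $F_0$ gives $|Y_1|=o(1)$. Lemmas B.1 and D.4 give $1-c_f\mathbb E\widehat F=c_f\eta+o(1)\ge\eta/2$.

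Toss a fair coin. On heads, draw $x$ from Lemma D.4 with weight $c_fY_2$. On tails, draw $x$ from Lemma D.3 with weight $1-c_f\mathbb E\widehat F+Y_1+\Psi(x)$. Both weights lie in $[0,2/\eta]$. Accept with probability $\eta/2$ times the weight, and repeat until acceptance. Each attempt succeeds with constant probability, and the accepted table has a density negligibly far from $G$.

*Finding the key.* Lemma C.3 gives a list of $O(r)$ entries that contains at least $\gamma^2r/16\ge k$ shares. Guess $k$ of them and reconstruct $\sigma$. Including the guess of $\mathcal V$, this succeeds with probability $\ell^{-O(1)}2^{-O(r)}\ge1/S$. The circuit has size $d^{O(1)}\le S$, contradicting Assumption 2.2. ∎

**Remark D.5 (Subexponential hardness).** Suppose Assumption 2.2 holds only with $S=2^{\ell^\kappa}$ for some $\kappa\in(1/2,1)$. Choose $1/\kappa-1<\kappa_1<\kappa_2<\kappa_3<\kappa_4<1$. Theorem 3.1 then still holds for profiles with $g\ge1/2-\exp(-L^{\kappa_4})$.

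To see this, take $\ell=\lceil L^{1+\kappa_1}\rceil$, $k=\lceil L^{\kappa_2}\rceil$, $r=\lceil L^{\kappa_3}\rceil$ and $\varpi=Q$. The quantities $D$ and $3^{rJ}$ remain $d^{o(1)}$. Replace Lemma D.4 by the constant $Y_2=h(0)-\eta$, and clip $F_0$ at $\pm9^{-r}$. The rest of the proof is unchanged.

## E The Reduction from Sparse Parity

Here $k=r$ is a constant, and implicit constants may depend on it. We can no longer compute on the hidden entries. Instead, the large hidden entries run a short communication protocol through the parity samples.

### E.1 An unbiased comparison protocol

**Lemma E.1.** *Let $r$ parties hold integers $a_j$ with $|a_j|\le2^M$. A referee with public coins asks $N=M^{1/2+o(1)}$ adaptive one-bit questions, each to one party. Each answer is flipped independently with probability $1/4$. In time $2^{o(M)}$, the referee can output $Y_3\in[-o(1),1+o(1)]$ with*
$$\mathbb EY_3=\mathbf 1\Big\{\sum_ja_j>0\Big\}.$$
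*If the answers are replaced by independent uniform bits, then $\mathbb EY_3=0$.*

*Proof.* Repeat each question an odd number $O(\log M)$ of times and take the majority. This reduces the flip probability to a known value below $M^{-5}$.

*Debiasing.* Suppose $M^{1/2+o(1)}$ bits pass through independent known channels, each with error at most $M^{-4}$. The joint channel matrix $\mathcal M$ is within $O(M^{-3})$ of the identity in the $\ell_\infty$ operator norm. Let $V$ be any $[0,1]$-valued function of the bits. Then $(\mathcal M^{-1}V)(\text{observed})$ is an unbiased estimate of $V(\text{true})$, and lies within $O(M^{-3})$ of $V(\text{observed})$.

*The deciding scale.* Let $m=\lceil\sqrt M\rceil$ and $S_l=\sum_j\lfloor a_j/2^{ml}\rfloor$ for $0\le l\le m$. Let $l^\star$ be the largest $l$ with $|S_l|>r$, or $0$ if there is none.

Since $2^{ml}S_l\le S_0<2^{ml}(S_l+r)$, we have $S_0>0$ exactly when $S_{l^\star}>0$. Since $|S_m|\le r$, we have $l^\star<m$ and $|S_{l^\star+1}|\le r$, so $|S_{l^\star}|\le2r2^m$.

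Let $V_l$ indicate that the centered residue of $S_l$ modulo $8r2^m$ is positive. It is a function of $O(m)$ bits held by the parties, and
$$\mathbf 1\{S_0>0\}=\sum_l\mathbf 1\{l^\star=l\}V_l.$$

*Finding the scale.* The index $l^\star$ is determined by the $O(m)$ statements "$S_l=s$" with $|s|\le r$. To test one, draw a uniform $\xi\in\mathbb R/\mathbb Z$ and uniform shifts $o_j$ subject to $\sum_jo_j=-s\xi$. Party $j$ reports the first $m'=\lceil5\log_2M\rceil$ bits of $\xi\lfloor a_j/2^{ml}\rfloor+o_j\bmod1$. Accept if the reports sum to within $r2^{-m'}$ of an integer.

If $S_l=s$, the $r$ underlying points are uniform subject to having sum zero. Otherwise they are independent and uniform. The test is therefore a known binary channel with error at most $M^{-4}$.

Let $\hat l$ be the index computed from the observed tests. Debiasing gives unbiased estimates $\widehat A_l$ of $\mathbf 1\{l^\star=l\}$, each within $O(M^{-3})$ of $\mathbf 1\{\hat l=l\}$. Choose $l$ uniformly. With fresh questions, obtain debiased estimates $\widehat V_{\hat l}$ and $\widehat V'_l$. Then
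$$\widehat V_{\hat l}+(m+1)\big(\widehat A_l-\mathbf 1\{\hat l=l\}\big)\widehat V'_l$$
lies in $[-o(1),1+o(1)]$ and has mean $\mathbf 1\{S_0>0\}$.

*Uniform answers.* Ask $m'$ further questions whose true answer is $0$, and let $P$ indicate that all are decoded as $0$. Its mean is a known number $\pi_1=1-o(1)$ for true answers, and $2^{-m'}$ for uniform answers. Multiply the previous output by $(P-2^{-m'})/(\pi_1-2^{-m'})$. ∎

### E.2 Two samplers

Take the rows of Proposition 3.5 for RCN with $p=1/d$, so that $\lambda=d^{-1+o(1)}$. Replacing $v$ by $-v$, each row has
$$h=h(0)+b\,I,\qquad I(z)=\mathbf 1\{z>t\},\qquad t=t^\star+o(1/t^\star).$$
Now call a number *large* if it exceeds $t/(2\sqrt r)$. A Gaussian is large with probability $\beta=d^{-1/(4r)+o(1)}$.

Define $F=\sum_{S\subseteq[r]}F^S$. The function $F^S$ vanishes unless $S$ is exactly the set of small coordinates of $x^\star$, in which case
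$$F^S(x^\star)=\Big(\frac{-\beta}{1-\beta}\Big)^{|S|}\mathbb E\big[I\mid x_{[r]\setminus S},\text{ all coordinates in }S\text{ are large}\big].$$

**Lemma E.2 (Labels from the rare tail).** *From parity samples, we can draw a standard Gaussian table $x$ and $Y_3\in[-o(1),1+o(1)]$ with $\|\mathbb E[Y_3\mid x]-F\|_1=O(d^{-10})$. The function $F$ is symmetric and has mean zero in each coordinate. It satisfies*
$$|F|\le1,\qquad\|F\|_1=O(p),\qquad\|F-I\|_2^2=O(\beta p).$$
*The function $I-\mathbb E[F\mid z]$ has supremum norm and variation $O(\beta)$.*

*Proof.* Draw $x^+$ and $x^-$ for each entry as in Lemma D.4. Give the entry the integer $\lfloor d^{10}(x^+-t/\sqrt r)\rfloor$, clipped at $\pm d^{11}$. Run the referee of Lemma E.1 with $M=O(L)$.

For a question to party $j$, form the table $m$ that holds each entry's answer in block $j$, and zero elsewhere. Take a fresh parity sample with table $u$, and hand its label to the referee. Put $u'=u+m$. The tables $u'$ are independent and uniform, and independent of $x^\pm$. The referee receives the hidden entry's answer, plus $\sum_ju'(j,i_j)$, plus noise.

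If all $N$ values $u'$ of an entry are zero, declare it large with probability $2^N\beta\le1$. In every other case declare it small. Selecting $x^+$ or $x^-$ accordingly gives a standard Gaussian table.

The function $\mathbb E[Y_3\mid x]$ of $x^\star$ has three properties.

1. If all hidden entries are large, the protocol runs honestly. The value is $I$, apart from a set of measure $O(d^{-10})$ caused by rounding.
2. It does not depend on the value of a small coordinate.
3. Its average over any one coordinate is zero, because that coordinate's values $u'$ make all answers uniform.

Induction on $|S|$ shows that these properties force the formula for $F^S$, with the rounded version of $I$. The formula is linear in $I$ and does not increase the $L^1$ norm. This gives the first claim, and also $\|F^S\|_1\le\mathbb EI=O(p)$. Symmetry and the zero means of $F$ follow directly from the formula.

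For $S\ne\emptyset$ we have $|F^S|\le2\beta$. Along each line parallel to $v$, the function $F^S$ is $O(\beta)$ times a product of at most $r+1$ monotone $[0,1]$-valued functions. Its variation along the line is therefore $O(\beta)$.

Finally, $\mathbb E[I-F^\emptyset\mid z]=I(z)\,\mathbb P(\text{some }x_j\text{ is small}\mid z)$. Given $z$, each $x_j$ has law $\mathcal N(z/\sqrt r,1-1/r)$. The probability is thus nonincreasing in $z$, and at most $r\beta$ for $z>t$. The remaining bounds follow. ∎

**Lemma E.3 (Small corrections).** *Let $\varphi(z)=\int e^{i\omega z}\,d\mu(\omega)$ be real-valued, where the complex measure $\mu$ has total variation norm $\|\mu\|$. Given draws from $|\mu|/\|\mu\|$ with their phases, one parity sample yields a standard Gaussian table $x$ and a number $Y_4$ with $|Y_4|=O(\|\mu\|)$ and $\mathbb E[Y_4\mid x]=\varphi^{\ge r}(x^\star)$.*

*Proof.* We have
$$(e^{i\omega z})^{\ge r}=\prod_j\big(e^{i\omega x_j/\sqrt r}-e^{-\omega^2/2r}\big).$$
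Splitting each factor into real and imaginary parts gives $2^r$ products $\prod_j\varphi_j(x_j)$, with $\mathbb E\varphi_j=0$ and $|\varphi_j|\le2$. Draw $\omega$, choose one product uniformly, and take a parity sample $(u,y)$.

Draw $x(j,i)$ from the density $1+(-1)^{u(j,i)}\varphi_j/2$. Then $x$ is standard Gaussian, and $\mathbb E[(-1)^y\mid x]=2^{-r-1}\prod_j\varphi_j(x_j)$. Multiply $(-1)^y$ by $2^{2r+1}\|\mu\|$ and by the phase of the chosen term, and output the real part. ∎

### E.3 Proof of Theorem 3.3

By Lemma 2.1 it suffices to rule out recovery, after increasing $C$ by an absolute constant and decreasing $\gamma$. Let $D=\lceil d^{1/10}\rceil$, $c=1/(4r^2)$ and $n\le d^{2+c}$. We choose $r$ at the end. Condition (2) holds with $A=2$ and $\delta=1/2$, so Proposition 3.5 applies.

*The target density.* For each row, put $f_1=f-c_fb\,\mathbb E[F\mid z]$. Since $F$ has mean zero in each of $r\ge2$ coordinates, $\mathbb Ef_1=\mathbb E[zf_1]=0$. Lemmas B.1 and E.2 give $\|f_1\|_s=O(\lambda^{1/s})$.

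Apply Lemma C.1 to $f_1$, with $k=r$ and a constant $J$ such that $19r\rho^{2J}\le1/200$. Then $\|\psi\|_{20}=O(\lambda^{0.99})$. Set
$$G=1+c_fbF+\bar f_1^{\ge r}+\Psi.$$
The difference $G-1-f$ consists of $c_fb(F-\mathbb E[F\mid z])$, the term $\Delta_0$ for $f_1$, and the terms $\psi$ at entries that are not hidden. All of these are quiet.

Take $s=2+1/r^2$. Since $F-I$ is bounded and $I$ is a function of $z$,
$$\|F-\mathbb E[F\mid z]\|_s^2=O\big((\beta p)^{2/s}\big).$$
Enlarging $r$ preserves hardness, since a reduction can append blocks with known indices. So we may assume $r\ge8$. The last bound is then at most $d^{-1-2c+o(1)}$. Also $(s-1)\rho\le1-1/r^2$, so Lemma C.1 gives $\|\Delta_0\|_s^2\le d^{-1-2c+o(1)}$. Therefore
$$W\le d^{2+c+o(1)}\big(d^{-1-2c}+D^2d^{-1.98}\big)=o(d).$$

*The correction has small Fourier norm.* We can write
$$f_1=c_fb\,(I-\mathbb E[F\mid z])+c_f(e^{-\theta z}-1)h+(c_fh(0)-1).$$
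By Lemmas B.1 and E.2, $f_1\mathbf 1_{[-L,L]}$ has supremum norm and variation $O(\beta)$. Convolve it with the uniform law on $[-d^{-5},d^{-5}]$. The result is within $O(d^{-5})$ of $f_1$ in $L^1$. Its Fourier transform is bounded by
$$O(\beta)\min\{L,\ 1/|\omega|,\ d^5/\omega^2\},$$
whose integral is $O(\beta L)=o(1)$.

The operators $U_\tau$ increase neither the $L^1$ error nor this Fourier norm, because $U_\tau e^{i\omega z}=e^{-(1-\tau^2)\omega^2/2}e^{i\tau\omega z}$. Lemma E.3 therefore gives $|Y_4|=o(1)$, with conditional mean within $O(d^{-5})$ of $\bar f_1^{\ge r}$ in $L^1$.

*Sampling from $G$.* Clip $\psi$ at $\pm\sqrt\lambda$. Then $|\Psi|=o(1)$, and the $L^1$ error is at most $rD\|\psi\|_{20}^{20}\lambda^{-19/2}=O(d^{-5})$. With equal probabilities, draw $x$ from Lemma E.2 or from Lemma E.3, with respective weights
$$c_f\big(h(0)-\eta/2+bY_3\big)\qquad\text{and}\qquad1-c_f\big(h(0)-\eta/2\big)+Y_4+\Psi(x).$$
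Both weights are bounded. They are nonnegative because $h(0)+bY_3\ge\eta-o(1)$ and $c_fh(0)=1+o(1)$. Rejection sampling gives a density within $O(d^{-5})=o(1/n)$ of $G$.

*Finding the parity.* By Lemma C.3, a random listed entry is hidden with probability bounded below by a constant, for every choice of hidden indices. Randomly permute the blocks, and the entries within each block, before running the reduction. Each of the $r$ hidden entries is then found with constant probability.

A constant number of independent runs lists all hidden entries with probability at least $0.9$. We identify them by testing the constantly many candidate tuples on fresh parity samples.

The total size is $O(d^{C+C_0})$ for an absolute constant $C_0$, and only the implicit constant depends on $r$. For large $D$ this is at most $D^{10(C+C_0)+1}$. Choosing $r$ from Assumption 2.3 for this exponent gives a contradiction. ∎
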